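\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\Dom}{\mathcal D}
\newcommand{\PW}{\mathrm{PW}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{\bf Spectral Synthesis and the Rank Condition for Distinguishability
of Infinite-Dimensional Linear Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\bf Abstract.} Two finite-dimensional linear systems are
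distinguishable exactly when a rank condition holds at every complex frequency.
We prove the same criterion, on every time interval, for systems in Hilbert
spaces with finitely many inputs. The assumption is that the resolvent of the
joint generator has finite Schatten order $\rho$ and is polynomially bounded
outside a sector of opening $\alpha$, with $\alpha\rho<\pi$. This covers pairs
of heat, Stokes or Schr\"odinger equations on bounded domains of any dimension.
The criterion follows from a spectral synthesis theorem: every trajectory with
zero output is locally a limit of exponential polynomial trajectories with zero
output. Both results can fail when $\alpha\rho=\pi$, even for a normal
generator with scalar input and output. For an arbitrary semigroup which is
final state observable in time $\tau$, we prove synthesis on a subinterval of
$[0,T]$ of length $T-(m+1)\tau$, where $m$ is the number of inputs. The factor
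$m+1$ is optimal.
\end{quote}

\section{Introduction}

Consider two time-invariant systems driven by the same input $u(t)\in\IC^m$:
\begin{equation}\label{E101}
S_i:\quad x_i'=A_ix_i+B_iu,\qquad y_i=C_ix_i+G_iu\qquad(i=1,2).
\end{equation}
When they are modes of a switched system, one wants to tell from the input and
the output which of them is active. For systems without input this question was
settled in \cite{VCSS}. For systems with input, Lou and Si \cite{LS} proposed
the following notion.

\begin{Definition}\label{T101}
$S_1$ and $S_2$ are \textbf{distinguishable} on $[0,T]$ if, for
$u\in L^1(0,T;\IC^m)$, the equality $y_1=y_2$ on $[0,T]$ forces $x_1(0)=0$,
$x_2(0)=0$ and $u=0$.
\end{Definition}

Put $A=A_1\oplus A_2$, $B=\binom{B_1}{B_2}$, $C=(C_1\ \ {-C_2})$ and
$G=G_1-G_2$. Distinguishability then says that the joint system
\begin{equation}\label{E102}
S:\quad x'=Ax+Bu,\qquad y=Cx+Gu
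\end{equation}
has no non-zero trajectory with zero output. For a general system $S$, the same
property means that $y$ determines both an unknown initial state and an unknown
input. In finite dimensions it is completely understood.

\begin{Theorem}[Lou--Si \cite{LS}, Lou \cite{Lou}]\label{T102}
For finite-dimensional systems, distinguishability does not depend on $T$ and
can be tested on analytic inputs. It holds if and only if
\begin{equation}\label{RC}
\ker\begin{pmatrix}\lambda-A&-B\\ C&G\end{pmatrix}=\{0\},
\qquad\forall\,\lambda\in\IC.
\end{equation}
\end{Theorem}

The points where \eqref{RC} fails are the invariant zeros of $S$; see
\cite{Hautus} for their role in strong observability. Lou's proof shows that a
failure of distinguishability always has an exponential witness. It rests on
the fact that a non-zero strictly proper rational function has a pole.

We ask whether Theorem \ref{T102} holds for partial differential equations.
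Without inputs, \eqref{RC} is the Fattorini--Hautus test, which has a large
theory in infinite dimensions (\cite{Fat}, \cite{BT}, \cite{DO},
\cite{Olive}). With inputs there are new obstacles. The zero output
trajectories need not come from a semigroup, and a largest feedback invariant
subspace of $\ker C$ need not exist (\cite{Zwart}, \cite{MR}). A singular rank
one perturbation can remove the whole spectrum of a self-adjoint operator
\cite{BY}, so there may be no pole to find. The zero dynamics have been
described for particular systems, such as a heat equation with collocated
boundary input and output \cite{RS}. The classical completeness theorems for
exponential solutions \cite{AN} assume resolvent estimates for the equation
under study. Here these would be estimates for an inverse of the operator in
\eqref{RC}, which \eqref{RC} does not provide. The same question arises in
inverse source problems with unknown initial state. Ashurov and Yamamoto
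\cite{AY} prove uniqueness of the temporal source factor for fractional
diffusion of irrational order, and show that it can fail for the order one.

We now fix the setting. Let $X$ and $Y$ be complex Hilbert spaces; real systems
are complexified. Let $A$ generate a $C_0$-semigroup on $X$, and write
$R(s)=(s-A)^{-1}$. We use system nodes \cite{Staffans}, so that boundary and
point inputs and outputs are allowed. Thus $B$ maps $\IC^m$ into the
extrapolation space $X_{-1}$, and $Cx+Gu$ stands for $K(x,u)$, where $K$ is any
bounded operator from the Hilbert space
\[
Z=\{(x,u)\in X\times\IC^m:\ Ax+Bu\in X\}\qquad\text{(with the graph norm)}
\]
into $Y$. We identify $\Dom(A)$ with $\Dom(A)\times\{0\}\subset Z$, and $C$ is
the restriction of $K$ to it. No admissibility of $B$ or $C$ is assumed. Define
bounded operators from $Z$ to $X\times Y$ by
\[
E(x,u)=(x,0),\qquad M(x,u)=(Ax+Bu,-K(x,u)),\qquad P(s)=sE-M.
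\]
Condition \eqref{RC} now means that every $P(\lambda)$ is injective.

A trajectory on $[0,T]$ is a pair $w=(x,u)$, where $u\in L^1(0,T;\IC^m)$ and
$x\in C([0,T];X_{-1})$ is a mild solution of \eqref{E102} with $x(0)\in X$. The
primitive of $x$ is continuous with values in $X$. Hence, for
$\varphi\in C_c^\infty(-\varepsilon,\varepsilon)$, the function $\varphi*w$ is
a smooth $Z$-valued solution of the state equation on
$(\varepsilon,T-\varepsilon)$.

\begin{Definition}\label{T103}
A trajectory $w$ is \textbf{silent} if its output vanishes as a distribution,
that is, if $K(\varphi*w)=0$ for all such $\varphi$. For smooth $Z$-valued $w$
this amounts to $Ew'=Mw$. A silent trajectory is \textbf{elementary} if it is a
finite sum of terms $e^{\lambda t}p(t)$ with $Z$-valued polynomials $p$.

We say that $w=(x,u)$ \textbf{admits synthesis} on an open interval $I$ if, for
each compact interval $J\subset I$, there are elementary silent trajectories
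$(x_k,u_k)$ with $u_k\to u$ in $L^1(J;\IC^m)$ and $x_k\to x$ in $C(J;X_{-1})$.
If $x$ is continuous in $X$, we require $x_k\to x$ in $C(J;X)$.
\end{Definition}

In an elementary silent trajectory with distinct exponents, each term
$e^{\lambda t}p(t)$ is itself silent, and the leading coefficient of $p$ lies
in $\ker P(\lambda)$. Conversely, $e^{\lambda t}k$ is silent for
$k\in\ker P(\lambda)$. So \emph{\eqref{RC} holds if and only if zero is the
only elementary silent trajectory}.

We work under either of two hypotheses.
\begin{itemize}
\item[(A)] The resolvent of $A$ belongs to a Schatten class $\mathfrak S_p$,
$0<p<\infty$. Let $\rho$ be the infimum of such $p$. There is a closed sector
$\Sigma$, with any vertex and direction and with opening $\alpha\in(0,\pi]$,
such that $\alpha\rho<\pi$ and $R(s)$ exists and is polynomially bounded
outside $\Sigma$.
\item[(B$_\tau$)] Here $\tau>0$, and for some $c>0$ and some integer $n\ge0$,
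\[
\|e^{\tau A}x\|\le c\,\|Ce^{\cdot A}x\|_{H^n(0,\tau;Y)},
\qquad\forall\,x\in\Dom(A^{n+1}).
\]
\end{itemize}

Hypothesis (A) puts no restriction on $B$ and $K$. It is automatic when
$\rho<1$, as for beams and for the linear KdV equation on an interval. It also
holds, on bounded domains of any dimension with Dirichlet conditions, for the
Stokes equation, for Schr\"odinger equations with bounded potential, and for
uniformly parabolic second order equations in divergence form with bounded
coefficients and real symmetric principal part. In these cases $\rho<\infty$
and the numerical range lies in a half-strip or inside a parabola, so $\alpha$
can be taken arbitrarily small. The same is true for a direct sum of two
equations of the same type. Hypothesis (B$_\tau$) is final state observability,
with a loss of derivatives allowed. It holds for the wave equation under the
geometric control condition \cite{BLR}. It also holds, for all $\tau$, for the
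heat equation on $\IR^d$ observed on a thick set \cite{EV}, where the spectrum
is continuous. For a pair $S_1,S_2$, both hypotheses refer to the joint system.

Our results are as follows.
\begin{enumerate}
\item Under (A), every silent trajectory admits synthesis on $(0,T)$. Hence
\eqref{RC} is necessary and sufficient for distinguishability on any $[0,T]$
(Theorem \ref{T303}).
\item The inequality $\alpha\rho<\pi$ is sharp for every $\alpha\in(0,\pi)$
(Theorem \ref{T401}). The counterexamples generate analytic semigroups and have
orthonormal bases of eigenvectors, so Fattorini's test is valid for them. The
threshold is caused by the input.
\item Under (B$_\tau$) and for $T>(m+1)\tau$, synthesis holds on a subinterval
of length $T-(m+1)\tau$ (Theorem \ref{T305}). The factor $m+1$ is optimal
(Example \ref{T402}).
\item For every analytic semigroup, distinguishability does not depend on $T$
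and can be tested on analytic inputs (Theorem \ref{T306}).
\end{enumerate}

The proofs build on several earlier ideas. The equation $P(s)W(s)=(x,0)$ is the
frequency domain description of output nulling states used in \cite{Zwart}. We
solve it through a maximal minor, as Lou does. We then treat $W$ as the
Carleman transform is treated in the theory of mean periodic functions
(\cite{Schwartz}, \cite{Kahane}). Hypothesis (A) and the use of the
Phragm\'en--Lindel\"of principle come from the classical theorems on
completeness of root vectors \cite[\S XI.9]{DS}. The new point is that, for
finitely many inputs, all the necessary information on $P(s)$ can be derived
from the system without input, and a finite interval of data is enough to
construct $W$.

\section{Properties of Meromorphic Functions and Resolvents}

Functions in this section take values in Banach spaces unless they are called
scalar. An entire function $f$ has \emph{order at most $p$} if
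$\log\|f(s)\|\le c_\varepsilon(1+|s|)^{p+\varepsilon}$ for each
$\varepsilon>0$. A meromorphic function has order at most $p$ if it is a
quotient of two such functions with a scalar denominator. This class is closed
under sums, products and division by its non-zero scalar members. The words
``almost every ray'' refer to the rays $s_0+re^{i\theta}$, $r\to+\infty$, with
a fixed $s_0$ and almost every $\theta$. When a sector is involved, $s_0$ is
its vertex.

We use the following classical facts. See \cite[Chapters V and VIII]{Tit} for
(i)--(iii), \cite[\S7.2]{Boas} for (iv), and \cite[\S XI.9]{DS} for (v).

\begin{Lemma}\label{T201}
\begin{enumerate}
\item[\rm(i)] A scalar meromorphic function of order at most $p$ without poles
is an entire function of order at most $p$.
\item[\rm(ii)] Let $g\not\equiv0$ be scalar and entire, of order less than one,
with zeros $s_j$. Then $\log|g(s)|=o(|s|)$ as $s\to\infty$ outside the discs
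$|s-s_j|\le|s_j|^{-1}$, $|s_j|>1$.
\item[\rm(iii)] {\rm(Phragm\'en--Lindel\"of)} Let $p\ge1$. A scalar entire
function of order at most $p$ is constant if it is bounded on finitely many rays
which cut the plane into sectors of opening less than $\pi/p$.
\item[\rm(iv)] {\rm(Ahlfors--Heins)} Let $f\not\equiv0$ be scalar, holomorphic
and polynomially bounded in $\re s>0$. Then there is $h\in[0,\infty)$ such that
$\log|f(s)|=-h\re s+o(|s|)$ along almost every ray from $0$ in this half-plane.
\item[\rm(v)] If the resolvent of $A$ belongs to $\mathfrak S_p$, then
$R(\cdot)$ is meromorphic of order at most $p$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{T202}
Let $\mathcal F$ be either the class of meromorphic functions of order less
than one, or the class of polynomially bounded holomorphic functions on a fixed
open sector of opening in $(\pi,2\pi)$.
\begin{enumerate}
\item[\rm(i)] If $f\in\mathcal F$, then $\log\|f(s)\|\le o(|s|)$ along almost
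every ray in its domain. If $f$ is scalar and $f\not\equiv0$, then
$\log|f(s)|=o(|s|)$ along almost every such ray.
\item[\rm(ii)] If $f,g\in\mathcal F$ and $f=e^{-Ls}g$ with $L>0$, then $f=g=0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The angles subtended by the discs in Lemma \ref{T201}(ii) have a finite sum. So
almost every ray meets only finitely many of these discs. This gives (i) for
the first class. For the second class, map the sector onto a half-plane by a
translation, a rotation and a power $s^\gamma$ with $\gamma<1$. Lemma
\ref{T201}(iv) gives $\log|f(s)|=O(|s|^\gamma)$ along almost every ray.

For (ii), apply a bounded linear functional to both sides. If the resulting
scalar functions were not zero, (i) would give $L\re s=o(|s|)$ along almost
every ray, which is false.
\end{proof}

For $\ell\ge0$, let $\PW_\ell$ be the class of entire functions with
\[
\|f(s)\|\le c(1+|s|)^k\max\{1,e^{-\ell\re s}\}
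\]
for some $c$ and $k$. A product of members of $\PW_\ell$ and $\PW_{\ell'}$
belongs to $\PW_{\ell+\ell'}$.

\begin{Lemma}\label{T203}
\begin{enumerate}
\item[\rm(i)] If $f\in\PW_\ell$ is scalar and $f\not\equiv0$, then there is
$h\in[0,\ell]$ such that $\log|f(s)|\ge-h\re s-o(|s|)$ along almost every ray
from $0$.
\item[\rm(ii)] If $f,g\in\PW_\ell$ and $f=e^{-Ls}g$ with $L>\ell$, then
$f=g=0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Apply Lemma \ref{T201}(iv) to $f(s)$ and to $e^{-\ell s}f(-s)$. We get
$h\ge0$ and $h'\le\ell$ such that $\log|f(s)|$ equals $-h\re s+o(|s|)$ along
almost every ray to the right, and $-h'\re s+o(|s|)$ along almost every ray to
the left. If $h'<h$, then $e^{(h+h')s/2}f(s)$ tends to zero along almost every
ray, and $f=0$ by Lemma \ref{T201}(iii). Thus $h\le h'\le\ell$, and the claim
follows.

(ii) Take $\ell<L'<L$. The function $e^{L's}f(s)=e^{-(L-L')s}g(s)$ is
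polynomially bounded in both half-planes, so it is a polynomial. It tends to
zero as $s\to+\infty$, so it is zero.
\end{proof}

\section{Main Results}

Let $w$ be a smooth silent trajectory on $[a,b]$. Since $P(s)w=sEw-Ew'$, an
integration by parts gives
\begin{equation}\label{E301}
P(s)\int_t^ce^{s(t-\sigma)}w(\sigma)\,d\sigma=Ew(t)-e^{s(t-c)}Ew(c),
\qquad t,c\in[a,b].
\end{equation}
Our first aim is to show that each of the two terms on the right lies in the
range of $P(s)$, for $s$ outside a discrete set. Denote by
$P_0(s)x=((s-A)x,Cx)$ the restriction of $P(s)$ to $\Dom(A)$.

\begin{Lemma}\label{T301}
Let $\Omega\subseteq\IC$ be open and connected. Let $Q(s):X\times Y\to\Dom(A)$
be bounded operators, holomorphic in $s\in\Omega$, with $Q(s)P_0(s)=I$. Then
there are a scalar function $\delta\not\equiv0$ and bounded operators
$N(s):X\times Y\to Z$ such that
\begin{equation}\label{E302}
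\Theta(s)P(s)=0,\qquad\text{where}\quad\Theta(s)=\delta(s)I-P(s)N(s).
\end{equation}
Each of $\delta$, $N$, $\Theta$ is a finite sum of products of operator
polynomials in $s$ and factors $Q(s)$. A product contains at most $m$ factors
$Q(s)$ in the case of $\delta$, and at most $m+1$ in the cases of $N$ and
$\Theta$.
\end{Lemma}

\begin{proof}
Fix $s_*$ in the resolvent set and put $\iota v=(R(s_*)Bv,v)$ for $v\in\IC^m$.
Then $Z=\Dom(A)\oplus\iota\IC^m$. Let
\[
\Pi=I-PQ,\qquad H=\Pi P\iota:\ \IC^m\to X\times Y.
\]
Since $\Pi P$ vanishes on $\Dom(A)$, we have $\ran\Pi P=\ran H$ at each point.
Let $r\le m$ be the maximal rank of $H(s)$ on $\Omega$.

\textbf{Case 1:} $r=0$. Take $\delta=1$ and $N=Q$. Then $\Theta P=\Pi P=0$.

\textbf{Case 2:} $r\ge1$. Choose constant bounded operators
$L_0:\IC^r\to\IC^m$ and $L_1:X\times Y\to\IC^r$ such that
$\delta=\det(L_1HL_0)\not\equiv0$. Put
\[
N=\delta Q+(I-QP)\,\iota L_0\adj(L_1HL_0)L_1\Pi,
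\]
where $\adj$ denotes the adjugate matrix. From $P(I-QP)=\Pi P$ we obtain
\[
\Theta=\big(\delta I-HL_0\adj(L_1HL_0)L_1\big)\Pi .
\]
The operator in parentheses vanishes on $\ran HL_0$. Where $\delta\ne0$, this
range has dimension $r$, so it equals $\ran H=\ran\Pi P$. Thus \eqref{E302}
holds at these points, and everywhere by continuity. The count of factors can
be read from the formulas.
\end{proof}

Applying $\Theta(s)$ to \eqref{E301}, we get the basic relation
\begin{equation}\label{E303}
\Theta(s)Ew(a)=e^{-(b-a)s}\,\Theta(s)Ew(b).
\end{equation}
Whenever we can conclude that both sides vanish, the functions
\begin{equation}\label{E304}
W_c(s)=\frac{N(s)Ew(c)}{\delta(s)},\qquad c=a,b,
\end{equation}
satisfy
\begin{equation}\label{E305}
P(s)W_c(s)=Ew(c).
\end{equation}
The next lemma derives synthesis from \eqref{E305}. It does not require $P(s)$
to be injective at any point.

\begin{Lemma}\label{T302}
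Let $w$ be a smooth silent trajectory on $[a,b]$, and let $p\ge1$ and
$h_-,h_+\ge0$. Suppose that $W_a$ and $W_b$ are meromorphic of order at most
$p$ and satisfy \eqref{E305}. Suppose that, along almost every ray outside a
(possibly empty) sector of opening less than $\pi/p$,
\begin{equation}\label{E306}
\begin{aligned}
\log\|W_b(s)\|&\le h_+|\re s|+o(|s|)&&\text{if }\re s\to+\infty,\\
\log\|W_a(s)\|&\le h_-|\re s|+o(|s|)&&\text{if }\re s\to-\infty.
\end{aligned}
\end{equation}
Then, for each compact interval $J\subset(a+h_-,b-h_+)$, the trajectory $w$ is
a limit in $C(J;Z)$ of elementary silent trajectories.
\end{Lemma}

\begin{proof}
Let $\psi$ be a bounded linear functional on $C(J;Z)$ which vanishes on all
elementary silent trajectories. By the Hahn--Banach theorem, it suffices to
prove that $\psi(w)=0$. For $c=a,b$ and $t\in[a,b]$, put
\[
V_c(s,t)=e^{s(t-c)}W_c(s)+\int_t^ce^{s(t-\sigma)}w(\sigma)\,d\sigma.
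\]
By differentiation, and by \eqref{E301} and \eqref{E305},
\begin{equation}\label{E307}
\partial_tV_c=sV_c-w,\qquad P(s)V_c=Ew .
\end{equation}
Hence $E\partial_tV_c-MV_c=P(s)V_c-Ew=0$. In other words, $V_c(s,\cdot)$ is
silent whenever $s$ is not a pole. By \eqref{E307} again, $V_a-V_b$ has the
form $e^{st}k$ with $k\in\ker P(s)$, so it is elementary. We may therefore
define
\[
F(s)=\psi(V_a(s,\cdot))=\psi(V_b(s,\cdot)).
\]
This is a scalar meromorphic function of order at most $p$.

Let $\lambda\in\IC$ and $j\ge0$, and integrate over a small circle around
$\lambda$:
\[
\oint(s-\lambda)^jV_a(s,t)\,ds=\oint(s-\lambda)^je^{s(t-a)}W_a(s)\,ds.
\]
The left side is silent, and the right side is $e^{\lambda t}$ times a
polynomial. So $\psi$ vanishes on this function. It follows that $F$ has no
poles. By Lemma \ref{T201}(i), $F$ is entire of order at most $p$.

An integration by parts gives
\[
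sV_c(s,t)-w(t)=e^{s(t-c)}\big(sW_c(s)-w(c)\big)
+\int_t^ce^{s(t-\sigma)}w'(\sigma)\,d\sigma.
\]
Consider a non-vertical ray on which \eqref{E306} holds. Take $c=b$ if it
points to the right, and $c=a$ if it points to the left. The integral is then
$O(1/|\re s|)$. The first term tends to zero uniformly on $J$, by \eqref{E306}
and the position of $J$. Therefore
\begin{equation}\label{E308}
sF(s)\to\psi(w)
\end{equation}
along the ray, and in particular $F(s)\to0$. Finitely many such rays cut the
plane into sectors of opening less than $\pi/p$. Lemma \ref{T201}(iii) gives
$F\equiv0$, and then $\psi(w)=0$ by \eqref{E308}.
\end{proof}

We can now prove the first main result.

\begin{Theorem}\label{T303}
Assume {\rm(A)} and let $T>0$. Then every silent trajectory of $S$ on $[0,T]$
admits synthesis on $(0,T)$. Consequently, zero is the only silent trajectory
on $[0,T]$ if and only if \eqref{RC} holds. In particular, if $A_1\oplus A_2$
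satisfies {\rm(A)}, then $S_1$ and $S_2$ are distinguishable on $[0,T]$ if and
only if \eqref{RC} holds.
\end{Theorem}

\begin{proof}
The mollifications of a silent trajectory are silent, and they converge to it
in the norms of Definition \ref{T103}. So it suffices to verify the assumptions
of Lemma \ref{T302}, with $h_-=h_+=0$, for a smooth silent trajectory $w$ on an
arbitrary interval $[a,b]$.

The spectrum of $A$ is discrete, so the resolvent set is connected. Apply Lemma
\ref{T301} on this set with $Q(s)(f,y)=R(s)f$. Since $AR(s)=sR(s)-I$, the order
and the polynomial bounds of $R$ carry over to $Q$, and hence to $\delta$, $N$
and $\Theta$.

\textbf{Case 1:} $\rho<1$. By Lemma \ref{T201}(v), the functions $\delta$, $N$,
$\Theta$ are meromorphic of order less than one. By Lemma \ref{T202}(ii), both
sides of \eqref{E303} vanish. So the functions \eqref{E304} satisfy
\eqref{E305}. Lemma \ref{T202}(i) gives $\log\|W_c(s)\|\le o(|s|)$ along almost
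every ray. Lemma \ref{T302} applies with $p=1$.

\textbf{Case 2:} $\rho\ge1$. Choose $p>\rho$ with $\alpha p<\pi$. The functions
$\delta$, $N$, $\Theta$ are meromorphic of order at most $p$. They are
holomorphic and polynomially bounded on $\IC\setminus\Sigma$, a sector of
opening $2\pi-\alpha>\pi$. Lemma \ref{T202} again gives \eqref{E305}, and
$\log\|W_c(s)\|\le o(|s|)$ along almost every ray outside $\Sigma$. Lemma
\ref{T302} applies because $\alpha<\pi/p$.

This proves synthesis. The remaining assertions follow from the remark after
Definition \ref{T103}.
\end{proof}

Under (B$_\tau$) the resolvent need not be meromorphic. In its place we use an
entire left inverse of $P_0(s)$.

\begin{Lemma}\label{T304}
Assume {\rm(B$_\tau$)}. Then there is $Q\in\PW_\tau$, with values in the
bounded operators from $X\times Y$ to $\Dom(A)$, such that $Q(s)P_0(s)=I$ for
all $s\in\IC$.
\end{Lemma}

\begin{proof}
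Let $k=n+1$. By (B$_\tau$), the map $Ce^{\cdot A}z\mapsto e^{\tau A}z$,
$z\in\Dom(A^k)$, extends to a bounded operator $\Lambda:H^n(0,\tau;Y)\to X$.
For $g\in\Dom(A^k)$ and $y\in Y$, put
\[
I_s(t)g=\int_0^te^{s(t-\sigma)}e^{\sigma A}g\,d\sigma,\qquad
Q_0(s)(g,y)=e^{-s\tau}\Big[I_s(\tau)g+\Lambda\big(e^{s\cdot}y-CI_s(\cdot)g\big)\Big].
\]
We have $e^{\cdot A}g\in C^n([0,\tau];\Dom(A))$ and
$\partial_tI_s(t)g=sI_s(t)g+e^{tA}g$. After multiplication by $e^{-s\tau}$, all
scalar exponentials which occur have the form $e^{-s\theta}$ with
$0\le\theta\le\tau$. Hence $Q_0\in\PW_\tau$, as a function with values in the
bounded operators from $\Dom(A^k)\times Y$ to $X$. For $z\in\Dom(A^{k+1})$ we
have $I_s(t)(s-A)z=e^{st}z-e^{tA}z$, and therefore $Q_0(s)P_0(s)z=z$.

It remains to remove the extra regularity. Fix $s_*$ in the resolvent set, and
put $T_s=(s_*-s)R(s_*)$ and $U_s=\sum_{j=0}^{k-1}T_s^jR(s_*)$. These are
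polynomials in $s$. If $x\in\Dom(A)$ and $(f,y)=P_0(s)x$, then
\[
x=R(s_*)f+T_sx,\qquad\text{and by iteration}\qquad x=U_sf+T_s^kx.
\]
Here $T_s^kx\in\Dom(A^{k+1})$ and $P_0(s)T_s^kx=(T_s^kf,\,y-CU_sf)$. Thus
\[
Q(s)(f,y)=R(s_*)f+T_s\Big[U_sf+Q_0(s)\big(T_s^kf,\,y-CU_sf\big)\Big]
\]
has the required properties.
\end{proof}

\begin{Theorem}\label{T305}
Assume {\rm(B$_\tau$)}. There is $h\in[0,m\tau]$, depending only on $S$ and
$\tau$, such that for each $T>(m+1)\tau$ every silent trajectory on $[0,T]$
admits synthesis on
\[
I_T=\big((m+1)\tau-h,\ T-h\big).
\]
Consequently, \eqref{RC} holds if and only if every silent trajectory on
$[0,T]$ vanishes on $I_T$. If {\rm(B$_\tau$)} holds for all $\tau>0$, then the
conclusions of Theorem \ref{T303} hold for all $T>0$.
\end{Theorem}

\begin{proof}
Apply Lemma \ref{T301} on $\IC$ with the function $Q$ of Lemma \ref{T304}. Then
$\delta\in\PW_{m\tau}$ and $N,\Theta\in\PW_{(m+1)\tau}$. Let $h\in[0,m\tau]$ be
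the number which Lemma \ref{T203}(i) attaches to $\delta$.

Let $w$ be a smooth silent trajectory on $[a,b]$, where $b-a>(m+1)\tau$. By
Lemma \ref{T203}(ii), both sides of \eqref{E303} vanish. So the functions
\eqref{E304} satisfy \eqref{E305}. They have order at most one, and along
almost every ray from $0$,
\[
\log\|W_c(s)\|\le(m+1)\tau\max\{0,-\re s\}+h\re s+o(|s|).
\]
Lemma \ref{T302} applies with $p=1$, $h_+=h$ and $h_-=(m+1)\tau-h$. For a
general silent trajectory, mollify and let $a\to0$ and $b\to T$. The statement
about \eqref{RC} follows as before. Finally, any compact subinterval of $(0,T)$
lies in $I_T$ when $\tau$ is small enough.
\end{proof}

The first part of Theorem \ref{T102} holds for all analytic semigroups, with no
compactness or observability assumption.

\begin{Theorem}\label{T306}
Let $A$ generate an analytic semigroup. If $S$ has a non-zero silent trajectory
on some $[0,T]$, then it has a non-zero silent trajectory on $[0,\infty)$ which
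is real analytic and exponentially bounded. Hence, if $A_1$ and $A_2$ generate
analytic semigroups, the distinguishability of $S_1$ and $S_2$ does not depend
on $T$ and can be tested on analytic inputs.
\end{Theorem}

\begin{proof}
If \eqref{RC} fails, an exponential trajectory will do. So assume \eqref{RC}.
After mollification and translation, we have a non-zero smooth silent
trajectory $w$ on some $[0,b]$. We may subtract a constant from $A$ and
multiply all trajectories by the corresponding exponential. So we may assume
that $R(s)$ is bounded on $\Omega=\{|\arg s|<\beta\}$, where $\pi/2<\beta<\pi$.

Apply Lemma \ref{T301} on $\Omega$ with $Q(s)(f,y)=R(s)f$. By Lemma
\ref{T202}(ii), the functions $W_0$ and $W_b$ in \eqref{E304} satisfy
\eqref{E305}. They have no poles in $\Omega$, since the leading Laurent
coefficient at a pole $\lambda$ would lie in $\ker P(\lambda)$. As $P(s)$ is
injective, \eqref{E301} gives
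\begin{equation}\label{E309}
W_0(s)=\widehat w(s)+e^{-sb}W_b(s),\qquad
\widehat w(s)=\int_0^be^{-st}w(t)\,dt.
\end{equation}

Let $\gamma=\pi/(2\beta)<1$, so that $z=s^\gamma$ ranges over the right
half-plane. Divide $N$ and $\delta$ by the same multiple of a power of $1+z$,
so that $\|NEw(c)\|\le1$ and $|\delta|\le1$. Write $\delta=\mathcal B\delta_0$,
where $\mathcal B$ is a Blaschke product in $z$, and $\delta_0$ is zero-free
with $|\delta_0|\le1$. The function $\delta_0W_c=NEw(c)/\mathcal B$ is
holomorphic. Removing a Blaschke factor does not increase the supremum norm, so
$\|W_c\|\le1/|\delta_0|$. Choose $\gamma'\in(\gamma,1)$ and
$\beta'\in(\pi/2,\beta)$ with $\gamma'\beta'<\pi/2$. Harnack's inequality for
the non-negative harmonic function $-\log|\delta_0|$ gives
\[
\|W_c(s)\|\le e^{c_1|s|^\gamma}\quad\text{on}\quad
\Omega'=\{1+re^{i\theta}:\ r\ge0,\ |\theta|\le\beta'\}.
\]
Let $\Gamma$ be the boundary of $\Omega'$, oriented upwards, and put
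\[
\widetilde w(t)=\frac1{2\pi i}\int_\Gamma e^{st}W_0(s)\,ds,\qquad t>0.
\]
This function is real analytic and is $O(e^t)$ as $t\to\infty$. It is silent,
by \eqref{E305} and $\int_\Gamma e^{st}ds=0$.

It remains to show that $\widetilde w=w$ on $(0,b)$. Let
$q_\varepsilon(s)=\exp(-\varepsilon s^{\gamma'})$. On $\Omega'$ we have
$|q_\varepsilon(s)|\le\exp(-c_2\varepsilon|s|^{\gamma'})$ with $c_2>0$. For
$0<t<b$, Cauchy's theorem and \eqref{E309} give
\[
\int_\Gamma e^{st}q_\varepsilon W_0\,ds
=\int_{\re s=1}e^{st}q_\varepsilon W_0\,ds
=\int_{\re s=1}e^{st}q_\varepsilon\widehat w\,ds.
\]
In the last step, the integral of $e^{s(t-b)}q_\varepsilon W_b$ is zero, as one
sees by closing the contour to the right. Let $\varepsilon\to0$. The left side
tends to $2\pi i\,\widetilde w(t)$ by dominated convergence. The right side
tends to $2\pi i\,w$ in $L^2(0,b;Z)$ by Plancherel's theorem. Thus
$\widetilde w(\cdot+b/2)$ is the required trajectory.
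\end{proof}

\section{Sharpness}

In view of Theorem \ref{T306} and of Fattorini's theorem, one might expect
\eqref{RC} to be sufficient for every analytic semigroup with a basis of
eigenvectors. This is false, and it fails already on the boundary of hypothesis
(A). As in \cite{BY}, we avoid zeros by taking the reciprocal of an entire
function as the transfer function.

\begin{Theorem}\label{T401}
For every $\alpha\in(0,\pi)$ there are two real systems $S_1$, $S_2$ with
scalar input and output, bounded $B_i$ and $C_i$, and $G_i=0$, such that:
\begin{enumerate}
\item[\rm(i)] $A=A_1\oplus A_2$ is normal and generates an analytic semigroup.
Its resolvent is compact and is bounded outside a sector of opening $\alpha$,
and $\alpha\rho=\pi$.
\item[\rm(ii)] Condition \eqref{RC} holds.
\item[\rm(iii)] $S_1$ and $S_2$ are not distinguishable on any $[0,T]$.
\end{enumerate}
\end{Theorem}

\begin{proof}
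Let $\nu=\alpha/\pi$, and fix $\theta_0$ with
$\alpha/2<\theta_0<\min\{\alpha,\pi/2\}$. The Mittag-Leffler function
$\mathcal E(z)=\sum_{k\ge0}z^k/\Gamma(\nu k+1)$ satisfies, uniformly as
$z\to\infty$ (see \cite[Theorems 1.3 and 1.4]{Pod}),
\begin{equation}\label{E401}
\mathcal E(z)=\begin{cases}
\nu^{-1}\exp(z^{1/\nu})+O(1/|z|),&|\arg z|\le\theta_0,\\
O(1/|z|),&\theta_0\le|\arg z|\le\pi.
\end{cases}
\end{equation}
Choose a real $\eta>1/\nu$ which is not a critical value of $\mathcal E$, and
put $\chi_0(s)=\mathcal E(-s)-\eta$. All zeros of $\chi_0$ are simple.

Outside the sector $|\arg(-s)|\le\theta_0$ we have $\chi_0(s)\to-\eta$. Inside
it, put $\zeta=(-s)^{1/\nu}$. This variable ranges over a sector of opening
greater than $\pi$, and $\chi_0=\nu^{-1}e^\zeta-\eta+o(1)$. By Rouch\'e's
theorem, the large zeros of $\chi_0$ correspond to
\[
\zeta_j=\log(\nu\eta)+2\pi ij+o(1),\qquad j\in\IZ,\quad|j|\to\infty.
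\]
By Cauchy's estimate, $d\chi_0/d\zeta\to\eta$ at these points. Since
$\log(\nu\eta)>0$, the large zeros $\lambda_j=-\zeta_j^\nu$ satisfy
\begin{equation}\label{E402}
|\arg(-\lambda_j)|<\alpha/2,\qquad|\lambda_j|\asymp|j|^\nu,\qquad
|\chi_0'(\lambda_j)|\asymp|j|^{1-\nu}.
\end{equation}
Moreover, $|\chi_0|$ has a positive lower bound on the circles
$|s|^{1/\nu}=(2k+1)\pi$ with large integers $k$.

Let $\chi=q_0\chi_0$, where $q_0$ is a real quadratic polynomial with two
distinct real roots which are not zeros of $\chi_0$. From now on $(\lambda_j)$
lists all the zeros of $\chi$. By \eqref{E402}, the numbers
$a_j=1/\chi'(\lambda_j)$ are $O(|j|^{-1-\nu})$, so they are summable. The
residue theorem on the above circles gives
\[
\frac1{\chi(s)}=\sum_j\frac{a_j}{s-\lambda_j}.
\]
On $X=\ell^2$ define
\[
A=\operatorname{diag}(\lambda_j),\qquad Bu=\big(|a_j|^{1/2}u\big)_j,\qquad
Cx=\sum_ja_j|a_j|^{-1/2}x_j,\qquad G=0.
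\]
Then $B$ and $C$ are bounded, and $CR(s)B=1/\chi(s)$. Split the zeros into two
non-empty sets, each invariant under conjugation, and change the sign of $C$ on
the second. This exhibits $S$ as the joint system of two complexified real
systems.

By \eqref{E402}, all $\lambda_j$ lie in the sector $|\arg(s_1-s)|\le\alpha/2$
for some large $s_1>0$. The resolvent is bounded outside the parallel sector
with vertex $s_1+1$, and $\rho=1/\nu$. This proves (i).

Let $P(\lambda)(x,u)=0$. If $\lambda$ is not an eigenvalue, then
$x=R(\lambda)Bu$ and $u/\chi(\lambda)=0$, so $(x,u)=0$. If $\lambda=\lambda_j$,
the $j$-th equation gives $u=0$. Then only the $j$-th coordinate of $x$ can be
non-zero, and $Cx=0$ gives $x=0$. This proves (ii).

Let $q$ be a real polynomial of degree at least four whose roots are simple and
are among the $\lambda_j$. The function $\chi/q$ is entire. By \eqref{E401} it
is $O((1+|s|)^{-2})$ in $\re s\ge0$. So it is the Laplace transform of a
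bounded continuous function $u$. By partial fractions, there is a finitely
supported $x_0\ne0$ with $CR(s)x_0=-1/q(s)$. The output produced by $(x_0,u)$
has the Laplace transform
\[
-\frac1{q(s)}+\frac1{\chi(s)}\cdot\frac{\chi(s)}{q(s)}=0.
\]
This proves (iii).
\end{proof}

\begin{Example}\label{T402}
\emph{The factor $m+1$ in Theorem \ref{T305} is optimal.} Let $\ell=(m+1)\tau$.
On $L^2(\IR/\ell\IZ)$ consider
\[
z_t+z_\xi=0,\qquad y_0=z(0,t),\qquad y_j=z(j\tau,t)-u_j(t)\quad(1\le j\le m).
\]
For $u=0$ we have $\|y\|_{L^2(0,\tau)}=\|z(\cdot,\tau)\|$, so (B$_\tau$) holds.
Condition \eqref{RC} holds, since $\lambda z+z_\xi=0$ and $z(0)=0$ imply $z=0$,
and then $u=0$. Now let $T<\ell$. Take a non-zero smooth initial state
supported in $(0,\ell-T)$, and put $u_j(t)=z(j\tau,t)$. This trajectory is
silent on $[0,T]$, and its state vanishes at no time.
\end{Example}

\begin{Example}\label{T403}
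\emph{Theorem \ref{T303} fails for infinitely many inputs.} Let the state, the
input and the output take values in $L^2(\IR)$, and consider
\[
z_t=z_{\xi\xi}-\xi^2z+u,\qquad y=e^{-\xi^2}\big(u-(\xi^2-i\xi)z\big).
\]
The generator is self-adjoint and satisfies (A), and $B$, $C$, $G$ are bounded.
Silent trajectories solve the complex Airy equation $z_t=z_{\xi\xi}-i\xi z$.
After a Fourier transform in $\xi$, it becomes
$\widehat z_t=\widehat z_k-k^2\widehat z$. An eigenfunction would have
$\widehat z=ce^{\lambda k+k^3/3}$, which is not in $L^2$, so \eqref{RC} holds.
Yet $\widehat z(k,t)=e^{k^3/3}g(k+t)$ gives a silent trajectory for every
$g\in C_c^\infty(\IR)$.
\end{Example}

\section{Applications}

We first return to switched systems. Consider at least two modes $S_i$ on a
common state space, with bounded $B_i$. Switching signals are piecewise
constant with finitely many switches, and the state is continuous at the
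switches.

\begin{Corollary}\label{T501}
Suppose that each pair of distinct modes satisfies {\rm(A)} and \eqref{RC}.
Then the input and the output on $[0,T]$ determine the state on $[0,T]$. They
also determine the switching signal almost everywhere, except on intervals
where both the state and the input vanish.
\end{Corollary}

\begin{proof}
Take two trajectories with the same input and output, and an interval on which
their modes $i$ and $j$ are constant. If $i\ne j$, Theorem \ref{T303} shows
that both states and the input vanish there. If $i=j$, the difference of the
states is a trajectory of $S_i$ with zero input and zero output. Compare it
with the zero trajectory of another mode. By Theorem \ref{T303}, it is zero.
\end{proof}

The rank condition also bounds the number of scalar measurements that are
needed. Let
\[
\mathcal N_0(\lambda)=\{(x,u)\in Z:\ Ax+Bu=\lambda x\},\qquad
\mu=\sup_{\lambda\in\IC}\dim\mathcal N_0(\lambda).
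\]
If all eigenspaces of $A$ are one-dimensional, then $\mu\le m+1$.

\begin{Corollary}\label{T502}
Assume {\rm(A)}, \eqref{RC} and $\mu<\infty$, and let $k=\max\{\mu,m+1\}$. Then
there are bounded linear functionals $\ell_1,\dots,\ell_k$ on $Y$ such that the
signals $\ell_1y,\dots,\ell_ky$ on any $[0,T]$ determine the initial state and
the input. Fewer than $\mu$ functionals never suffice.
\end{Corollary}

\begin{proof}
Let $\mathcal N_j(\lambda)$ be the common kernel of $\ell_1K,\dots,\ell_jK$ in
$\mathcal N_0(\lambda)$. We choose the functionals inductively so that
$\dim\mathcal N_j(\lambda)\le k-j$ for all $\lambda$, and
$\dim\mathcal N_j(\lambda)\le\max\{m-j,0\}$ outside a countable set
$\mathcal C_j$ which contains the spectrum. This holds for $j=0$.

Given $j<k$, fix $\lambda_*\notin\mathcal C_j$. For each
$\lambda\in\mathcal C_j\cup\{\lambda_*\}$ with $\mathcal N_j(\lambda)\ne\{0\}$,
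pick a non-zero $w_\lambda\in\mathcal N_j(\lambda)$. By \eqref{RC},
$Kw_\lambda\ne0$. By Baire's theorem, some $\ell_{j+1}$ vanishes on none of
these countably many vectors. So the dimension drops at all these points.
Outside $\mathcal C_j$ it is already at most $\max\{m-j,0\}\le k-j-1$. This
gives the first bound. On the resolvent set, $\mathcal N_{j+1}(\lambda)$ is
isomorphic to the kernel of a holomorphic $(j+1)\times m$ matrix. The second
bound holds at $\lambda_*$, and hence outside a countable set.

For $j=k$ we obtain \eqref{RC} for the new output, and Theorem \ref{T303}
applies. With fewer than $\mu$ functionals, some $\mathcal N_j(\lambda)$ is not
zero, which gives an exponential silent trajectory.
\end{proof}

Finally, we apply Theorem \ref{T303} to a heat source problem. Let
$\Omega\subset\IR^d$, $d\ge2$, be a bounded domain. Let
$\Omega_0\subset\Omega$ be compact and convex, with $\Omega\setminus\Omega_0$
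connected, and let $O\subset\Omega\setminus\Omega_0$ be open and non-empty. For
$f_1,\dots,f_m\in L^2(\Omega)$ supported in $\Omega_0$, consider
\begin{equation}\label{E501}
z_t=\Delta z+\sum_{j=1}^mu_j(t)f_j,\qquad z|_{\partial\Omega}=0,\qquad y=z|_O.
\end{equation}
Write $\widehat f$ for the spatial Fourier transform, and let
$\mathcal Q_\lambda=\{\zeta\in\IC^d:\ \zeta\cdot\zeta=-\lambda\}$, where the dot
product is bilinear.

\begin{Corollary}\label{T503}
The output of \eqref{E501} on $(0,T)$ determines $z(\cdot,0)\in L^2(\Omega)$
and $u\in L^1(0,T;\IC^m)$ if and only if there are no $\lambda\in\IC$ and
$v\in\IC^m\setminus\{0\}$ such that $\sum_jv_j\widehat f_j$ vanishes on
$\mathcal Q_\lambda$.
\end{Corollary}

\begin{proof}
Let $(z,v)\in\ker P(\lambda)$. Then $z$ is analytic in
$\Omega\setminus\Omega_0$, so it vanishes there. Extending it by zero, we get
$(\lambda+\zeta\cdot\zeta)\widehat z=\sum_jv_j\widehat f_j$. So the sum
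vanishes on $\mathcal Q_\lambda$, and $v=0$ implies $z=0$.

Conversely, let the sum vanish on $\mathcal Q_\lambda$. The polynomial
$\lambda+\zeta\cdot\zeta$ has no repeated factor, so the quotient of the sum by
this polynomial is entire. By \cite[Theorem 7.3.2]{Hor}, the equation
$(\lambda-\Delta)z=\sum_jv_jf_j$ has a solution supported in $\Omega_0$. It
lies in $H^2$ by ellipticity, so $(z,v)\in\ker P(\lambda)$. Now apply Theorem
\ref{T303}.
\end{proof}

For a single uniform heater $f_1=\mathbf 1_D$ in the plane, this condition is
exactly the Pompeiu property of $D$ \cite{BST}. The last example uses synthesis
in a case where \eqref{RC} can fail.

\begin{Example}\label{T504}
Let $d=2$, and let $D_1\ne D_2$ be solid non-circular ellipses in $\Omega_0$.
Consider two solutions of the heat equation, with sources
$u_j(t)\mathbf 1_{D_j}/|D_j|$ and arbitrary initial states, where
$u_j\in L^1(0,T)$ and $(u_1,u_2)\ne0$. \emph{If the solutions agree on
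$O\times(0,T)$, then the ellipses are confocal, and $u_1$ and $u_2$ are equal
to the same constant.} The converse, for suitable initial states, is MacLaurin's
classical theorem on confocal ellipses.

To prove the claim, put $f_j=\mathbf 1_{D_j}/|D_j|$. The difference of the
solutions is a silent trajectory of \eqref{E501} with the profiles $f_1$ and
$-f_2$. We have
\[
\widehat f_j(\zeta)=e^{-ic_j\cdot\zeta}g(\zeta\cdot H_j\zeta),\qquad
g(q)=2J_1(\sqrt q)/\sqrt q,
\]
where $c_j$ is the centre of $D_j$, $H_j$ is its matrix of squared semi-axes,
and $J_1$ is the Bessel function. Suppose that
$v_1\widehat f_1=v_2\widehat f_2$ on $\mathcal Q_\lambda$, with $v\ne0$. Put
$\mathbf e=(1,i)$. The curve
$\zeta=\omega\mathbf e-\lambda\overline{\mathbf e}/(4\omega)$, $\omega\ne0$,
lies in $\mathcal Q_\lambda$. On it,
$\zeta\cdot H_j\zeta=\kappa_j\omega^2+O(1)$ as $\omega\to\infty$, where
$\kappa_j=\mathbf e\cdot H_j\mathbf e\ne0$ because $D_j$ is not a disc. Hence
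neither $\widehat f_j$ vanishes identically on the curve, and $v_1v_2\ne0$.

Comparing $\zeta$ with $-\zeta$ gives $e^{2i(c_1-c_2)\cdot\zeta}=1$ on the
curve, so $c_1=c_2$. We take this point as the origin. Along almost every ray
in the $\omega$-plane,
$\log|g(\zeta\cdot H_j\zeta)|=|\im(\sqrt{\kappa_j}\,\omega)|+o(|\omega|)$.
Therefore $\kappa_1=\kappa_2$. This means that $H_2=H_1+\beta I$ with
$\beta\ne0$, that is, the ellipses are confocal. Then
$v_1g(q)=v_2g(q-\beta\lambda)$ for all $q$. The zeros of $g$ form an increasing
sequence of positive numbers, so $\lambda=0$ and $v_1=v_2$.

Thus all elementary silent trajectories are polynomials in $t$. If one were not
constant, we could differentiate and normalize it to get the state $tz_1+z_0$
and the input $(t+b_1,t+b_2)$. Then
\[
(\zeta\cdot\zeta)\widehat z_1=\widehat f_1-\widehat f_2,\qquad
\widehat z_1+(\zeta\cdot\zeta)\widehat z_0=b_1\widehat f_1-b_2\widehat f_2.
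\]
On $\mathcal Q_0$ these equations give $-\beta g'=(b_1-b_2)g$. This is
impossible, since $g$ has zeros and $g\not\equiv0$. So every elementary silent
trajectory is constant with $u_1=u_2$, and it is zero unless the ellipses are
confocal. By Theorem \ref{T303}, the same holds for every silent trajectory.
\end{Example}

\end{document}
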